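# Maximum-Entropy Sampling of Smooth Fields along Transects: Regular Spacing Is Optimal at Every Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic question in active sensing is where to measure: Is regular spacing the most informative way to sample a correlated field? This paper proves that it is, up to a logarithmic boundary term, for a Gaussian process on a line with squared exponential covariance. The result holds for every length-scale, sampling density and noise level, and every asymptotically optimal design must be almost regular. For Matérn covariances of smoothness at most 5/2 we prove more: on a circle, the covariance spectrum of any design majorizes that of the regular design. We then apply the first result to multi-robot transect sampling. If the team size divides the number of rows and the correlation across the transect is weak enough, a fixed cyclic plan is within an additive constant of the maximum entropy for all planning horizons. We also show that the regular grid is asymptotically optimal among rectilinear designs for an anisotropic field.

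**Keywords:** Gaussian process, maximum-entropy sampling, multi-robot path planning, majorization, universal optimality

## 1. Introduction

Robots that map an environmental field can afford only a limited number of measurements. A standard way to spend them is to model the field as a Gaussian process (GP) and maximize the joint entropy of the measurements [17]. For a general covariance matrix this problem is NP-hard [13], so planning relies on greedy selection [14] or on Markov approximations [15].

Cao, Low and Dolan [4] asked how a planner can exploit the correlation structure of an anisotropic field. For $k$ robots crossing an $r\times n$ transect, their algorithm MEPP$(m)$ remembers $m$ columns. Its running time contains the factor $\binom rk^{m+1}$, and its stated loss bound is quadratic in $n$ for fixed $m$. Their least favorable fields are strongly correlated along the transect and weakly correlated across it. They also contrast planned paths with the regular grids that geostatisticians use as a heuristic. This raises a question that comes before the choice of an algorithm:

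> What do the most informative designs look like? In particular, can irregular sampling beat regular sampling when the field is smooth?

The merit of evenly spread designs is statistical folklore [16], but the proofs we know of need special structure. Equal spacing maximizes entropy for the noiseless Ornstein–Uhlenbeck process [1], for rectilinear designs on its planar version [2], and for its discrete analogue [9]. In these cases the Markov property turns the entropy into a sum over consecutive gaps. Maximin designs are optimal in the limit of vanishing correlation [11]. Uniform sampling attains the capacity of a sampled channel if suitable analog preprocessing is allowed [6], which a point sensor cannot perform. At infinite noise, the leading design-dependent term is a pair energy, which equal spacing minimizes by the universal optimality theorem of Cohn and Kumar [7]. Bounds on the maximum information gain, such as [10], describe its growth with the sample size.

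For a smooth field at finite noise, the entropy couples all the locations and is not concave in them. Regular spacing can even fail. If the spectral density is flat on $[-0.6,0.6]$, the measurements on any unit-density subset of $\frac56\mathbb Z$ are independent, and they are strictly more informative than those on $\mathbb Z$.

This paper settles the question on a line for the most widely used covariance functions. Its contributions are:

- Proving that regular spacing maximizes the entropy rate for the squared exponential covariance at all values of the hyperparameters, with a penalty for every short gap (Theorem 1);
- Proving that regular spacing on a circle minimizes every convex spectral criterion for Matérn covariances of smoothness $\nu\le5/2$ (Theorem 2);
- Determining the optimal transect paths up to a loss independent of the horizon, when $k$ divides $r$ and the rows are weakly correlated (Theorem 3), and justifying regular grids among rectilinear designs (Corollary 4).

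## 2. Background

### 2.1 Transect Sampling Task

We use the task of [4, 15]. The transect is a grid with $r$ rows and $n$ columns. A team of $k\le r$ robots advances one column at a time and may change rows freely. A *plan* $x$ therefore selects $k$ distinct rows in every column.

### 2.2 Gaussian Process-Based Field

The field is a stationary GP, normalized to unit variance. Each measurement carries independent Gaussian noise of variance $\eta>0$. On the transect, the correlation between locations that are $a$ columns and $b$ rows apart is
$$\exp\{-a^2/(2\ell_1^2)-b^2/(2\ell_2^2)\},$$
where the length-scales $\ell_1,\ell_2$ are in grid units.

Let $X$ be a design of $N$ locations, with correlation matrix $K_X$ and measurements $Z_X$. Its information gain is
$$\mathcal I(X)\triangleq\tfrac12\log\det(I+K_X/\eta)=H(Z_X)-\tfrac N2\log(2\pi e\eta).$$
For fixed $N$, differences of $\mathcal I$ are differences of joint entropy.

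On a line we consider two families of correlation functions $g$. The squared exponential is $g_\tau(x)\triangleq e^{-\tau x^2}$. The Matérn correlation with smoothness $\nu$ and inverse scale $\lambda$ is the mixture
$$g=\int_0^\infty g_\tau\,\mu_{\nu,\lambda}(\tau)\,d\tau,\qquad \mu_{\nu,\lambda}(\tau)\triangleq\frac{(\lambda^2/4)^\nu}{\Gamma(\nu)}\tau^{-\nu-1}e^{-\lambda^2/(4\tau)}.\tag{1}$$

## 3. Entropy-Based Sampling on a Line

**Notations.** Choose the unit of length so that the sampling density is one. A design is then $0\le x_1\le\dots\le x_N\le N$, with $N\ge2$. Define
$$\theta(\xi)\triangleq\sum_{m\in\mathbb Z}g(m)e^{2\pi\mathrm im\xi},\qquad \iota\triangleq\frac12\int_0^1\log\Big(1+\frac{\theta(\xi)}\eta\Big)d\xi,$$
$$D(X)\triangleq\sum_{i<N}\big(1-(x_{i+1}-x_i)\big)_+^2 .$$
The Szegő–Kolmogorov inequality states that an $N\times N$ Toeplitz matrix with positive symbol $f$ has log-determinant at least $N\int_0^1\log f$. Hence
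$$\mathcal I(\{1,\dots,N\})\ge N\iota.\tag{2}$$

**Squared Exponential Fields.** The main result is the matching upper bound.

**Theorem 1 (Optimality of Regular Spacing).** *Let $g=g_\tau$. For all $\tau,\eta>0$ there are constants $c=c(\tau,\eta)>0$ and $C=C(\tau)$ such that every design satisfies*
$$\mathcal I(X)\le N\iota-c\,D(X)+C\log(N+1/\eta)\log(2+1/\eta).\tag{3}$$

The proof is in Appendix A.2. Two consequences follow. (a) The largest attainable information per sample is exactly $\iota$, and it is attained without knowing $\tau$ or $\eta$. (b) A design within $o(N)$ of the optimum has $D(X)=o(N)$. Its gaps sum to at most $N$, so $\sum_i|x_{i+1}-x_i-1|=o(N)$.

**Matérn Fields.** On the circle $\mathbb R/N\mathbb Z$ there is no boundary, and the correlation is $\sum_mg(x+mN)$. Here the comparison is exact and extends beyond entropy.

**Theorem 2 (Spectral Optimality).** *Let $g$ be Matérn with $0<\nu\le5/2$ and any scale. Let $K$ be the correlation matrix of any $N$ points on the circle, and $K^\circ$ that of $N$ equally spaced points. Then*
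$$\operatorname{tr}\phi(K)\ge\operatorname{tr}\phi(K^\circ)$$
*for every continuous convex function $\phi$ on $[0,\infty)$. On the line, (3) holds with $c=0$ and $C=C(\nu,\lambda)$.*

The proof is in Appendix A.3. The first statement says that the eigenvalues of $K$ majorize those of $K^\circ$. Thus the regular design simultaneously maximizes the entropy at every noise level, maximizes the smallest eigenvalue, and minimizes the condition number.

**Idea of the Proofs.** The eigenvectors of an irregular design are unknown. We test its matrix instead on the low-degree trigonometric polynomials restricted to the design. As in [5, 7], we write $g$ as a band-limited interpolant plus a remainder with double zeros at the nonzero integers. For a pair energy it is enough that the remainder is nonnegative. Here it is multiplied by the oscillating entries of a projection.

The key step, Lemma 5, shows that this oscillating sum is still nonnegative for a cone of remainders. Matérn remainders lie in the cone. At long length-scales, the squared exponential remainder is close enough to the cone for the curvature of the logarithm to absorb the difference. Short length-scales are handled by a direct argument on the gaps.

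## 4. Entropy-Based Path Planning

**Cyclic Plans.** Suppose that $\Delta\triangleq r/k$ is an integer. A *cyclic plan* partitions the rows into $\Delta$ groups of size $k$ and visits the groups in a fixed cyclic order. Given the ordered groups, it takes $O(kn)$ time to write down. Let $x^*$ be a maximum-entropy plan, and set
$$E\triangleq\frac1{2\eta^2}\sum_{m\ge1}m\,e^{-m^2/\ell_1^2}.$$

**Theorem 3 (Performance Guarantee).** *Let $k$ divide $r$, and let $\ell_1,\eta>0$ be arbitrary.*

*(a) For every $\ell_2$ and $n$, every cyclic plan $x$ satisfies*
$$H(Z_{x^*})-H(Z_x)\le rE-\frac n2\sum_{j=1}^{r-1}(r-j)\log\big(1-e^{-j/\ell_2^2}\big).$$

*(b) There is $\ell^*=\ell^*(\ell_1,\eta,r,k)>0$ such that, for each $\ell_2\le\ell^*$, one cyclic plan $x$ satisfies*
$$H(Z_{x^*})-H(Z_x)\le rE+1\qquad\text{for all }n.$$

The proof is in Appendix B.1. In (a), the loss per column does not depend on $\ell_1$ or $\eta$, and it vanishes exponentially fast as $\ell_2\to0$. In (b), a plan of period $r/k$ attains the optimal entropy rate exactly, although the rows are correlated and the field has infinite memory.

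If $r=2k$, the unobserved locations $u$ also form a plan, which is cyclic when $x$ is. Since $I(Z_x;Z_u)=H(Z_x)+H(Z_u)-H(Z_x,Z_u)$ and the last term is constant, part (a) then holds for the mutual information criterion of [4] with the bound doubled.

**Rectilinear Designs.** Suppose that robots travel abreast along parallel lanes and sample simultaneously. The design is then a product $X\times Y$, and the correlation across the lanes need not be weak.

**Corollary 4 (Regular Grids).** *Let the planar correlation be a product of two functions covered by Theorems 1 and 2. Among designs $X\times Y\subset[0,N_1]\times[0,N_2]$ with $|X|=N_1$ and $|Y|=N_2$, the regular grid maximizes the entropy up to $O((N_1+N_2)\log^2(N_1+N_2))$.*

The proof is in Appendix B.2. The information gain itself is of order $N_1N_2$.

## 5. Conclusion

On a line, irregular sampling cannot improve the entropy rate of a squared exponential field, or of a Matérn field with $\nu\le5/2$. On a transect with weakly correlated rows and $k$ dividing $r$, this reduces planning to the choice of a cyclic order.

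Several cases are not resolved here. We do not determine the optimal paths when the rows are strongly correlated or when $k$ does not divide $r$, and the threshold $\ell^*$ may be small. Corollary 4 does not compare grids with staggered designs. We also leave open whether Theorem 2 extends to $\nu>5/2$ and to the squared exponential.

## Appendix

**Notations.** Let $\hat f(\xi)\triangleq\int f(x)e^{-2\pi\mathrm i\xi x}dx$, and put
$$F(x)\triangleq\Big(\frac{\sin\pi x}{\pi x}\Big)^2,\qquad\beta\triangleq\frac{\pi^2}\tau,\qquad s\triangleq\sqrt{\beta/\pi}.$$
Then $\hat F(\xi)=(1-|\xi|)_+$ and $\hat g_\tau(\xi)=se^{-\beta\xi^2}$. Poisson summation gives $\theta(\xi)=\sum_m\hat g(\xi+m)$. For $g_\tau$, Jacobi's triple product shows that $\theta$ is positive and strictly decreasing on $[0,\frac12]$. By (1), the same holds for Matérn correlations.

Fix $N$ distinct points $x_i$ on $\mathbb R/N\mathbb Z$. Coincident points are covered by continuity. For even $f$, define the matrix
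$$[f]_{il}\triangleq\sum_mf(x_i-x_l+mN).$$
With the unit vectors $e_m\triangleq N^{-1/2}(e^{2\pi\mathrm imx_i/N})_i$, Poisson summation gives
$$[f]=\sum_m\hat f(m/N)\,e_me_m^*\tag{4}$$
for the functions to which we apply it.

Let $\Pi_j$ be the orthogonal projection onto the span of $\{e_m:|m|\le j\}$. It is real and has rank $\min(2j+1,N)$. For $2j+1<N$, write
$$\langle f\rangle_j\triangleq\sum_{i\ne l}(\Pi_j)_{il}[f]_{il}.$$

The trace norm is denoted by $\|\cdot\|_*$. We use Klein's inequality: for convex differentiable $\phi$ and symmetric $A,B$,
$$\operatorname{tr}\phi(A)\ge\operatorname{tr}\phi(B)+\operatorname{tr}\phi'(B)(A-B).$$

## A. Entropy-Based Sampling on a Line

### A.1 Proof of Some Lemmas

Call a bounded even function $\kappa$ *admissible* if, for some function $y\ge0$,
$$\kappa(x)/x^2=\int_0^\infty e^{-tx}y(t)\,dt\qquad(x>0).$$
The constant $1$ is admissible, with $y=t$. So is $1/(x^2+a^2)$, with $y=(at-\sin at)/a^3$.

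**Lemma 5.** *If $\kappa$ is admissible, then $\langle F\kappa\rangle_j\ge0$.*

*Proof.* Let the columns of $\Phi$ be a real basis of the range of $\Pi_j$. By the Cauchy–Binet formula,
$$u^\top(I-\Pi_j)u=\sum_{|T|=2j+2}\frac{\det\big((\Phi,u)_T\big)^2}{\det\Phi^\top\Phi},$$
where $T$ selects rows. Hence $I-\Pi_j$ is a sum of matrices $\psi\psi^\top$, with each $\psi\ne0$ supported on a set $T$ of $2j+2$ points and orthogonal to $\Phi$. Since $\sin^2\pi x$ has period $1$, it suffices to prove for each such $\psi$ and each $t>0$ that
$$\sum_{i,l\in T}\psi_i\psi_l\,\Omega_{il}\sin^2\pi(x_i-x_l)\le0,\tag{5}$$
where $\Omega\succ0$ is the restriction of $[e^{-t|\cdot|}]$ to $T$.

Number the points of $T$ cyclically, and let $d_i$ be the length of the arc from $x_i$ to $x_{i+1}$. Put
$$f(x)\triangleq\sum_{i\in T}\sum_m\psi_ie^{-t|x-x_i+mN|},\qquad f_i\triangleq f(x_i)=(\Omega\psi)_i.$$
On each arc $f''=t^2f$, so
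$$f(x)=\frac{f_i\sinh t(x_{i+1}-x)+f_{i+1}\sinh t(x-x_i)}{\sinh td_i}.$$
Thus $f$ has exactly as many sign changes as the cyclic sequence $(f_i)$.

Next, $f$ is nonzero and orthogonal to all trigonometric polynomials of degree at most $j$. If it had at most $2j$ sign changes, one such polynomial would share its sign, which is impossible. (This is the Sturm–Hurwitz argument.) Therefore the $2j+2$ values $f_i$ strictly alternate in sign.

The jump of $f'$ at $x_i$ gives
$$2\psi_i=(\coth td_{i-1}+\coth td_i)f_i-\frac{f_{i-1}}{\sinh td_{i-1}}-\frac{f_{i+1}}{\sinh td_i}.$$
This identity holds for every vector $\psi$, so it describes $\Omega^{-1}$. It follows that $(\Omega^{-1})_{il}f_if_l\ge0$ for $i\ne l$. For every complex vector $u$,
$$u^*\big(\operatorname{diag}(\psi_i/f_i)-\Omega^{-1}\big)u=\frac12\sum_{i\ne l}(\Omega^{-1})_{il}f_if_l\Big|\frac{u_i}{f_i}-\frac{u_l}{f_l}\Big|^2\ge0 .$$
Inverting gives $\Omega\succeq\operatorname{diag}(f_i/\psi_i)$. Testing this on the vector $(\psi_ie^{2\pi\mathrm ix_i})_i$ yields
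$$\sum_{i,l}\psi_i\psi_l\Omega_{il}\cos2\pi(x_i-x_l)\ge\sum_i\psi_if_i=\sum_{i,l}\psi_i\psi_l\Omega_{il},$$
which is (5). ∎

The interpolation remainder involves the function
$$P(\tau)\triangleq\sum_{m\in\mathbb Z}(1-2\tau m^2)e^{-\tau m^2}.$$
Its Laplace transform is $\pi^2/\sinh^2(\pi\sqrt y)=y^{-1}\prod_{m\ge1}(1+y/m^2)^{-2}$. So $P$ is the distribution function of a sum $\zeta$ of independent exponential variables with rates $1,1,4,4,9,9,\dots$ (see [3]). In particular, $P$ and $p\triangleq P'$ are log-concave. Poisson summation gives
$$P(\tau)=\frac{4\beta^{3/2}}{\sqrt\pi}\sum_{m\ge1}m^2e^{-\beta m^2},\qquad p(\tau)=\frac{4\pi^{5/2}}{\tau^{5/2}}\sum_{m\ge1}m^2(\beta m^2-\tfrac32)e^{-\beta m^2}.\tag{6}$$
Define
$$\kappa_\tau(x)\triangleq\int_0^\tau p(\tau-t)e^{-tx^2}dt,\qquad h_\tau(x)\triangleq\sum_m\big(g_\tau(m)+g_\tau'(m)(x-m)\big)F(x-m).$$

**Lemma 6.** *(a) $g_\tau=h_\tau-P(\tau)F+F\kappa_\tau$.*

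*(b) $\hat h_\tau(\xi)=\hat F(\xi)\Upsilon(|\xi|)$, where $\Upsilon\ge\Upsilon(\frac12)$ on $[0,\frac12]$, $\Upsilon$ is nonincreasing on $[\frac12,1]$, $\Upsilon(0)=\theta(0)$, and $\Upsilon(1)=P(\tau)$.*

*Proof.* (a) For $x\notin\mathbb Z$,
$$h_\tau(x)=x^2F(x)\sum_me^{-\tau m^2}\Big(\frac1{(x-m)^2}-\frac{2\tau m}{x-m}\Big).$$
The operator $\partial_\tau+x^2$ maps the $m$-th summand to $e^{-\tau m^2}(1-2\tau m(x+m))$. It therefore maps $h_\tau$ to $x^2FP$. It also maps $\kappa_\tau-P$ to $-x^2P$. Hence it annihilates both sides of (a). Both sides tend to $1$ as $\tau\to0$, because $\sum_mF(x-m)=1$ and the derivative terms are $O(\sqrt\tau)$. So they are equal.

(b) Termwise transformation shows that $\hat h_\tau$ vanishes outside $[-1,1]$, and that
$$\hat h_\tau(\xi)=(1-\xi)\theta(\xi)-\theta'(\xi)/(2\beta)\qquad(0\le\xi\le1).$$
The claims on $[0,\frac12]$ follow from the monotonicity of $\theta$. For $0\le b\le\frac12$, put
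$$J(b)\triangleq\Upsilon(1-b)=\theta(b)+\frac{\theta'(b)}{2\beta b}.$$
Then $J(0)=P(\tau)$. It remains to show that $J$ is nondecreasing.

If $\tau\le4$, then $\beta\ge2$, and we use
$$J(b)=2s\sum_{m\ge1}me^{-\beta m^2}\,e^{-\beta b^2}\,\frac{\sinh2\beta mb}b.$$
The logarithmic derivative of the $m$-th term is $2\beta(mL(2\beta mb)-b)$, where $L(u)=\coth u-1/u$. The function $L$ is increasing and concave, with $L(0)=0$. Hence
$$mL(2\beta mb)\ge L(2\beta b)\ge2bL(\beta)\ge2b(1-1/\beta)\ge b.$$

If $\tau\ge4$, put $y=2\pi b\in[0,\pi]$ and $S(y)=\int_0^1t\sin(ty)\,dt$. The Fourier series of $\theta$ gives
$$\frac{dJ}{dy}=2\sum_{m\ge1}me^{-\tau m^2}\big(2\tau m^2S(my)-\sin my\big).$$
Concavity of the sine gives $S(y)\ge\frac13\sin y$ and $S(y)\ge y/\pi^2$. So the first summand is at least $e^{-\tau}(2\tau-3)y/\pi^2\ge e^{-\tau}y/2$. Since $|S(u)|\le u/3$, the other summands have total absolute value at most
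$$y\sum_{m\ge2}e^{-\tau m^2}(m^2+2\tau m^4/3)\le0.01\,e^{-\tau}y.\qquad∎$$

**Lemma 7.** *Let $g$ be $g_\tau$ or the mixture (1), and let $\kappa$ be $\kappa_\tau$ or the same mixture of the $\kappa_\tau$. Put $K=[g]$, and let $K^\circ$ be its value for equally spaced points. For every convex differentiable $\phi$ there are $\alpha_j\ge0$, with $\sum_j\alpha_j\le\phi'(\theta(0))-\phi'(\theta(\frac12))$, such that*
$$\operatorname{tr}\phi(K)-\operatorname{tr}\phi(K^\circ)\ge\sum_{0\le j<\lfloor N/2\rfloor}\alpha_j\langle F\kappa\rangle_j .$$

*Proof.* We first show that
$$\operatorname{tr}\Pi_jK-\sum_{|m|\le j}\theta(m/N)\ge\langle F\kappa\rangle_j.\tag{7}$$
Both sides are linear in the mixture, so let $g=g_\tau$. Put $\gamma=\Upsilon(1-j/N)\ge P(\tau)$ and $f=h_\tau-\gamma F$. Then
$$g=f+F\cdot(\gamma-P(\tau)+\kappa).$$

By (4), $\operatorname{tr}\Pi_j[f]=\sum_{|m|<N}\hat f(m/N)\|\Pi_je_m\|^2$. We compare each term with its value for equally spaced points, using Lemma 6(b).

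- If $|m|\le j$, then $\|\Pi_je_m\|=1$ for every design.
- If $j<|m|<N-j$, then $\hat f(m/N)\ge0$, and the regular design has $\|\Pi_je_m\|=0$.
- If $N-j\le|m|<N$, then $\hat f(m/N)\le0$, and the regular design has $\|\Pi_je_m\|=1$.

So the regular design minimizes $\operatorname{tr}\Pi_j[f]$.

The diagonal of $[g-f]$ contributes $\gamma(2j+1)$ for every design. Its off-diagonal entries vanish for the regular design. In general they contribute $(\gamma-P(\tau))\langle F\rangle_j+\langle F\kappa\rangle_j$, which is at least $\langle F\kappa\rangle_j$ by Lemma 5. For the regular design, $\operatorname{tr}\Pi_jK=\sum_{|m|\le j}\theta(m/N)$. This proves (7).

Now put $\Pi_{-1}=0$ and
$$\Theta=\sum_{j=0}^{\lfloor N/2\rfloor}\theta(j/N)(\Pi_j-\Pi_{j-1}).$$
This matrix has the spectrum of $K^\circ$ and the trace of $K$. Moreover, $\phi'(\Theta)$ is a multiple of $I$ plus $\sum_j\alpha_j\Pi_j$, where
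$$\alpha_j=\phi'(\theta(j/N))-\phi'(\theta((j+1)/N))\ge0.$$
The left side of (7) equals $\operatorname{tr}\Pi_j(K-\Theta)$, so Klein's inequality finishes the proof. ∎

**Lemma 8.** *Suppose that, for every $N$, all designs $0\le x_1<\dots<x_N<N$ on the circle satisfy*
$$\tfrac12\log\det(I+[g]/\eta)\le N\iota-cD(X)+C',$$
*where $C'$ depends only on $g$. Then (3) holds on the line.*

*Proof.* Given $N$ points in $[0,N]$, let $M=N+\lceil C''\log(N+1/\eta)\rceil$. Add $M-N$ points in $(N,M)$ and pass to the circle of length $M$. Adding points decreases neither $D$ nor the information gain.

Since $g$ decays at least exponentially, for large $C''$ periodization changes each original matrix entry by at most $\eta/N^2$. This changes the log-determinant by at most $1$. Finally, $(M-N)\iota$ is bounded by the last term of (3). ∎

The next two lemmas concern the squared exponential. We compare $\kappa_\tau$ with the admissible function
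$$\underline\kappa_\tau(x)\triangleq\big(1/P(\tau)+x^2/p(\tau)\big)^{-1}.$$

**Lemma 9.** *For all $\tau$, we have $\kappa_\tau\ge\underline\kappa_\tau$ and $\kappa_{2\tau}\ge\frac{p(2\tau)}{p(\tau)}\underline\kappa_\tau$. If $\tau\le2$, then also*
$$\kappa_\tau-\underline\kappa_\tau\le0.3\,\underline\kappa_\tau,\qquad \kappa_\tau-\underline\kappa_\tau=\int_0^\infty\rho(t)g_t\,dt\quad\text{with}\quad\int|\rho|\le2P(\tau)/e .$$

*Proof.* Write $P_0=P(\tau)$ and $p_0=p(\tau)$, and extend $p$ by zero to negative arguments. The integral representation holds with
$$\rho(t)=p(\tau-t)-p_0e^{-tp_0/P_0}.$$
Here $\int\rho=0$ and $\rho(0)=0$. By log-concavity of $p$, the function $\rho$ is nonnegative up to some $t_0$ and nonpositive afterwards. Since $g_t(x)$ is nonincreasing in $t$, we get $\kappa_\tau\ge\underline\kappa_\tau$. The second claim follows by applying the first at $2\tau$, because $p/P$ is nonincreasing.

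Let $\tau\le2$. Each term of $p$ in (6) is a constant multiple of $u^{5/2}(u-\frac32)e^{-u}$, with $u=\beta m^2>4.9$. This expression decreases in $u$. So $p$ increases on $(0,2]$, and $p(\tau-t)\le p_0$.

With $u=t_0p_0/P_0$, the positive part of $\rho$ has integral at most $u-1+e^{-u}$. The negative part has integral at most $e^{-u}$. The two integrals are equal, and one of the two bounds is at most $1/e$.

Finally, with $y=x^2P_0/p_0$,
$$\kappa_\tau(x)\le\int_0^{P_0/p_0}p_0e^{-tx^2}dt=P_0\frac{1-e^{-y}}y,\qquad\underline\kappa_\tau(x)=\frac{P_0}{1+y}.$$
Thus $\kappa_\tau/\underline\kappa_\tau-1\le(1-(1+y)e^{-y})/y$. At the maximum of the right side, $e^y=1+y+y^2$. This forces $y>1.79$, and the value there is $ye^{-y}<0.3$. ∎

For $\tau\le2$, define
$$\theta_+\triangleq\theta(0),\quad\theta_-\triangleq\theta(\tfrac12),\quad\vartheta\triangleq\int_0^1\theta^2,\quad\Lambda\triangleq1.5s,\quad\Gamma\triangleq(\theta_+-\theta_-)\Big(\frac{\Lambda^2}{\theta_+\theta_-}-1\Big).$$
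Let $Q(u)\triangleq u^2$ for $u\le\Lambda$, and $Q(u)\triangleq2\Lambda u-\Lambda^2$ for $u\ge\Lambda$. Let $K=[g_\tau]$ and $R\triangleq[F(\kappa_\tau-\underline\kappa_\tau)]$. The matrix $R$ has zero diagonal and nonnegative entries.

**Lemma 10.** *For $\tau\le2$ there is $c'=c'(\tau)>0$ such that*
$$\operatorname{tr}Q(K)\ge N\vartheta+\Gamma\|R\|_*+c'D(X).$$

*Proof.* **Step 1: constants.** Here $\beta\ge\pi^2/2>4.93$ and $z\triangleq e^{\beta/4}>3.43$. By Poisson summation and (6),
$$s\le\theta_+\le1.015s,\qquad\theta_-\ge2s/z,\qquad\vartheta=\sum_mg_{2\tau}(m)\le\frac{1.17s}{\sqrt2},$$
$$P(\tau)\le2.26\,\beta^{3/2}z^{-4},\qquad\frac{p(2\tau)}{p(\tau)}\ge0.088\,\frac{\beta-3}{\beta-1.5}\,z^2 .$$
Since $\Gamma=(1-\theta_-/\theta_+)(\Lambda^2/\theta_--\theta_+)$,
$$\Gamma/s\le(1-1.97/z)(1.125z-1)\le1.125z-2.64\le0.12z^2.$$
We claim that
$$0.3\,\Gamma\le0.95\,\frac{p(2\tau)}{p(\tau)},\qquad\Gamma P(\tau)(0.736+0.271z)\le0.95\cdot0.466\,s.\tag{8}$$

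For $4.93\le\beta\le9$, the first inequality follows from
$$0.036s\le0.0041(\beta+6.25)\le0.0836\,\frac{\beta-3}{\beta-1.5}.$$
The left step uses $5\sqrt\beta\le\beta+6.25$. The right step holds at both endpoints, and hence throughout by concavity. For $\beta\ge9$, the ratio $s/z$ is decreasing, so $0.3\Gamma/z^2\le0.3375s/z\le0.061<0.0836\cdot0.8$.

For the second inequality, $\beta^{3/2}/z\le(6/e)^{3/2}<3.28$. Its left side is therefore at most
$$0.12\cdot2.26\cdot3.28\,(0.736/z+0.271)\,s<0.433s.$$

**Step 2: thinning the clusters.** Put $K'=[g_{2\tau}]$ and $t_*=\Lambda/\sqrt2$. Let $w\in[0,1]^N$ minimize $w^\top K'w-2t_*\sum_iw_i$. Write $v_i=1-w_i$, $|v|=\sum_iv_i$, $W=\operatorname{diag}w$ and $V=\operatorname{diag}v$. Optimality gives
$$(K'w)_i\le t_*\ \text{ if }w_i>0,\qquad(K'w)_i\ge t_*\ \text{ if }v_i>0.$$
The first condition and the Schur test with the vector $(\sqrt{w_i})$ give $\|W^{1/2}K'W^{1/2}\|\le t_*$. Since $\hat g_\tau\le\sqrt2\,\hat g_{2\tau}$, (4) gives $K\preceq\sqrt2K'$. Hence $B=K^{1/2}WK^{1/2}$ has norm at most $\Lambda$.

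Apply Klein's inequality at $B$, and use $K_{il}^2\ge K'_{il}$ and the second condition:
$$\operatorname{tr}Q(K)\ge2\operatorname{tr}BK-\operatorname{tr}B^2=\sum_{i,l}K_{il}^2\,w_i(w_l+2v_l)\ge w^\top K'w+2t_*|v|.$$

By Lemma 6, $g_{2\tau}-F\kappa_{2\tau}$ has a nonnegative Fourier transform, with value $\vartheta-P(2\tau)$ at $0$. Keep only the term $m=0$ in (4). The diagonal entries of $[F\kappa_{2\tau}]$ equal $P(2\tau)$, and $\sum w_i^2\ge(\sum w_i)^2/N\ge N-2|v|$. Therefore
$$w^\top K'w\ge\vartheta(N-2|v|)+\sum_{i\ne l}w_iw_l[F\kappa_{2\tau}]_{il}.$$
Since $2(t_*-\vartheta)\ge0.466s$, we obtain
$$\operatorname{tr}Q(K)\ge N\vartheta+\mathcal S,\qquad\mathcal S\triangleq\sum_{i\ne l}w_iw_l[F\kappa_{2\tau}]_{il}+0.466s|v|.\tag{9}$$

**Step 3: absorbing $R$.** Split $R=WRW+VRV+VRW+WRV$. The trace norm is at most the sum of the absolute values of the entries. So Lemma 9 and (8) give
$$\Gamma\|WRW\|_*\le0.95\sum_{i\ne l}w_iw_l[F\kappa_{2\tau}]_{il}.$$

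Each $[Fg_t]$ is positive semidefinite with unit diagonal. The integral representation in Lemma 9 therefore gives $\|VRV\|_*\le(2/e)P(\tau)|v|$.

For the cross terms, note that on $[0,1]$ we have $1-\xi\le e^{-2\xi^2}\le z^2e^{-2}e^{-\beta\xi^2/2}$. By (4),
$$\|W[F]W\|\le\frac{\sqrt2z^2}{se^2}\,\|WK'W\|\le\frac{1.5z^2}{e^2}.$$
Every column $f$ of $[F]$ satisfies $ff^\top\preceq[F]$, because $[F]$ is positive semidefinite with unit diagonal. Hence $\|Wf\|\le\sqrt{1.5}\,z/e$. Since $0\le R_{il}\le0.3P(\tau)[F]_{il}$, summing the norms of the columns gives
$$\|VRW\|_*=\|WRV\|_*\le0.3\sqrt{1.5}\,P(\tau)\,z|v|/e.$$

The last three terms of the splitting thus have total trace norm at most $P(\tau)(0.736+0.271z)|v|$. By (8), $\Gamma\|R\|_*\le0.95\,\mathcal S$.

**Step 4: short gaps.** For $0\le d\le1$, we have $F(d)\kappa_{2\tau}(d)\ge\kappa_{2\tau}(1)(1-d)^2$. Also $w_iw_{i+1}+v_i+v_{i+1}\ge1$. So $\mathcal S$ is at least a positive multiple of $D(X)$. The remaining $0.05\,\mathcal S$ in (9) proves the lemma. ∎

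### A.2 Proof of Theorem 1

**Case $\tau\le2$.** Put $\epsilon=\frac12(\eta+\Lambda)^{-2}$. The function
$$\phi(u)=-\log(1+u/\eta)-\epsilon Q(u)$$
is convex and differentiable on $[0,\infty)$. Since $\theta_\pm\le\Lambda$,
$$\phi'(\theta_+)-\phi'(\theta_-)=2\epsilon(\theta_+-\theta_-)\Big(\frac{(\eta+\Lambda)^2}{(\eta+\theta_+)(\eta+\theta_-)}-1\Big)\le2\epsilon\Gamma .$$
Lemma 5 applies to $\underline\kappa_\tau$, and $R$ has zero diagonal. Hence
$$\langle F\kappa_\tau\rangle_j\ge\operatorname{tr}(\Pi_j-\tfrac12I)R\ge-\tfrac12\|R\|_*.$$
Lemma 7 now gives $\operatorname{tr}\phi(K)\ge\operatorname{tr}\phi(K^\circ)-\epsilon\Gamma\|R\|_*$. Adding $\epsilon$ times the inequality of Lemma 10 yields
$$\log\det(I+K/\eta)\le\log\det(I+K^\circ/\eta)+\epsilon\big(\operatorname{tr}(K^\circ)^2-N\vartheta\big)-\epsilon c'D(X).$$

The eigenvalues of $K^\circ$ are the numbers $\theta(m/N)$, $0\le m<N$. A sum $\sum_{m<N}f(m/N)$ differs from $N\int_0^1f$ by at most the total variation of $f$. For $f=\log(1+\theta/\eta)$ and for $f=\epsilon\theta^2$, this variation is bounded uniformly in $\eta$. Lemma 8 completes this case.

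**Case $\tau\ge2$.** We work directly on the line. Put $q=e^{-\tau}<0.1354$, and let $a_m$ be the Fourier coefficients of $1/(\eta+\theta)$. The third derivative of this function is bounded uniformly in $\eta$, so $\sum_{m\ge1}m|a_m|\le C(\tau)$.

Let $A=(a_{i-l})_{i,l\le N}$ and $\Sigma=\eta I+K_X$. We have $\log\det(A\Sigma)\le\operatorname{tr}A\Sigma-N$. The Szegő–Kolmogorov inequality for $A$ then gives
$$2\mathcal I(X)-2N\iota\le\operatorname{tr}A\Sigma-N.$$

Extend the design by $x_{i+N}=x_i+N$. Define
$$d_{i,m}=\frac{x_{i+m}-x_i}m,\qquad b_t(d)=e^{-td^2}-e^{-t}\big(1+2t(1-d)\big).$$
Note that $\sum_{i=1}^N(1-d_{i,m})=0$ and $\eta a_0+\sum_ma_mg_\tau(m)=1$. At lag $m$, the extension adds at most $m$ pairs. Hence
$$\operatorname{tr}A\Sigma-N\le2\sum_{m\ge1}a_m\sum_{i=1}^Nb_{\tau m^2}(d_{i,m})+2\sum_{m\ge1}m|a_m|.\tag{10}$$

*Bounds on $b_t$.* Let $U(d)=(1-d)^2$ for $d\le2$, and $U(d)=2d-3$ for $d\ge2$. This function is convex. We claim that for $d\ge0$,
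$$b_t\ge2e^{-t}U\quad(t\ge2),\qquad b_t\le1.2\,U\quad(t\ge8).\tag{11}$$

The function $e^tb_t(d)$ is convex in $t$ and vanishes at $t=0$. So it suffices to prove the first bound at $t=2$. Put $y=1-d$. For $|y|\le1$, the bound reads
$$(1+4y+2y^2)e^{2y^2-4y}\le1.$$
The derivative of the left side has the sign of $y(y^2+y-1)$. Its maximum is therefore at $y=0$ or $y=1$, where the values are $1$ and $7/e^2<1$. For $y\le-1$, we have $e^2b_2\ge-1-4y\ge2U$.

For the second bound, first let $d\le\frac12$. Since $-\log(1-d)\le d+d^2$,
$$b_t(d)/(1-d)^2\le e^{2d-6d^2}\le e^{1/6}<1.2.$$
For $d\ge\frac12$, the derivative $b_t''$ is decreasing. By Taylor's formula at $1$, so is $b_t(d)/(1-d)^2$. This covers $d\le2$. For $d\ge2$, we have $b_t\le2te^{-t}(d-1)\le U$.

*Bounds on $a_m$.* The function $1/(\eta+\theta)$ increases on $[0,\frac12]$. Integration by parts and $|\sin my|\le|m|\sin y$ on $[0,\pi]$ show that $a\triangleq-a_1>0$ and $|a_m|\le a$ for $m\ne0$. For $m\ge1$,
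$$(1+\eta)a_m=-\sum_{l\ne0}q^{l^2}a_{m-l}.$$
Put $\delta=\sum_{l\ge2}q^{l^2}\le0.019q^2$ and $\sigma=\sum_{m\ge2}|a_m|$. The equation for $m=1$ gives $qa_0\le1.14(1+\eta)a$. Summing the other equations gives
$$(1+\eta)\sigma\le q(a+2\sigma)+\delta(a_0+2a+3\sigma).$$
Hence $0.72\sigma\le1.03qa$, and so $\sigma\le1.5qa$.

*Conclusion.* By Jensen's inequality, $\sum_iU(d_{i,m})\le\sum_iU(d_{i,1})$. By (11), the first term on the right of (10) is at most
$$2(-2qa+1.2\sigma)\sum_iU(d_{i,1})\le-0.4\,qa\,D(X).$$
This proves (3). ∎

### A.3 Proof of Theorem 2

It suffices to show that $\kappa=\int\kappa_\tau\,\mu_{\nu,\lambda}(\tau)\,d\tau$ is admissible. Lemmas 5 and 7 then give the trace inequality for differentiable $\phi$, and approximation gives it in general. The statement on the line follows from Lemma 8 and the total variation bound of Appendix A.2.

Under $\mu_{\nu,\lambda}$, the variable $\lambda^2/(4\tau)$ has the Gamma$(\nu)$ law. For $\nu<5/2$, this is the law of a product of independent Gamma$(\frac52)$ and Beta$(\nu,\frac52-\nu)$ variables. So $\mu_{\nu,\lambda}$ is a mixture of densities $\mu_{5/2,\lambda'}$, and we may take $\nu=5/2$.

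Let $B_t$ be a Brownian motion of variance $2t$, independent of $\zeta$, and let $\varpi$ be the density of $B_\zeta$. Its characteristic function is $(\pi y/\sinh\pi y)^2$, so $\varpi$ is a Schwartz function. For $t,u>0$, put
$$G(t,u)=\varpi(t-u)-\varpi(t+u)>0.$$

The density $\varpi$ is the convolution of two-sided exponential densities with rates $1,1,2,2,\dots$. Hence $G$ is a pointwise limit of compositions of the kernels
$$m\sinh(m\min(t,u))\,e^{-m\max(t,u)}.$$
These kernels have nonnegative $2\times2$ minors, and composition preserves that property [12]. So $G(t,u)/G(t,\lambda)$ is nonincreasing in $t$ if $u<\lambda$, and nondecreasing in $t$ if $u>\lambda$.

The time at which $B$ first hits $\lambda$ has density $\mu_{1/2,\lambda}$. The Markov property at time $\zeta$ and the reflection principle give, for $x\ge0$,
$$\int\kappa_\tau(x)\,\mu_{1/2,\lambda}(\tau)\,d\tau=\int_0^\infty e^{-xt}G(t,\lambda)\,dt.$$
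Direct differentiation shows that $\mu_{5/2,\lambda}=\mathcal D\mu_{1/2,\lambda}$, where $\mathcal D=1-\lambda\partial_\lambda+\frac{\lambda^2}3\partial_\lambda^2$. Define
$$Y(t)=\frac{\lambda^2}3G(t,\lambda)-\int_0^\lambda u\,G(t,u)\,du .$$
Since $G_{tt}=G_{uu}$ and $G(t,0)=0$, integration by parts gives $Y''(t)=\mathcal DG(t,\lambda)$. Thus $\kappa$ is the Laplace transform of $Y''$. As $Y(0)=0$,
$$\frac{\kappa(x)}{x^2}=\int_0^\infty e^{-xt}\big(Y(t)+\gamma t\big)dt,\qquad\gamma=-Y'(0)=\kappa(0)\in(0,1).$$

Take $\gamma<\gamma'<1$. Since $\int_0^\infty uG(t,u)\,du=t$,
$$\frac{Y(t)+\gamma't}{G(t,\lambda)}=\frac{\lambda^2}3+\int_0^\infty(\gamma'-\mathbf 1_{u<\lambda})\,u\,\frac{G(t,u)}{G(t,\lambda)}\,du.$$
The right side is nondecreasing in $t$. The left side is positive for small $t$, and so it is positive for all $t$. Letting $\gamma'\downarrow\gamma$ shows that $\kappa$ is admissible. ∎

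## B. Entropy-Based Path Planning

### B.1 Proof of Theorem 3

Split a set of measurements into two groups. Write their covariance as $A+B$, with $A$ block diagonal and $B$ off-diagonal. By Taylor's formula, the mutual information between the groups is
$$\frac12\int_0^1(1-t)\operatorname{tr}\big((A+tB)^{-1}B\big)^2dt,\qquad A+tB\succeq\eta I.\tag{12}$$
If the groups lie in one row, on opposite sides of a cut, then $\|B\|_F^2\le2\sum_{m\ge1}me^{-m^2/\ell_1^2}$. In that case (12) is at most $E$.

For a plan $x$, let $\mathcal I_0(x)$ be the sum of the information gains of its $r$ rows. Let $b(x)$ count the pairs of consecutive visits to a row that are fewer than $\Delta$ columns apart.

Lay $M$ copies of all $r$ rows end to end on one line. The resulting design has $Mkn$ points in an interval of length $Mkn\Delta$. By (12), its information gain is at least $M\mathcal I_0(x)-MrE$. Rescale by $1/\Delta$, apply Theorem 1 with $\tau=\Delta^2/(2\ell_1^2)$, divide by $M$, and let $M\to\infty$. This gives
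$$\mathcal I_0(x)\le kn\iota+rE-c\Delta^{-2}b(x).\tag{13}$$
By (2), every cyclic plan has $\mathcal I_0\ge kn\iota$.

**(a)** Put $T(x)=\mathcal I_0(x)-\mathcal I(x)$. This is the relative entropy between the law of the measurements and the product of their row marginals. Let $C_\perp$ be the $r\times r$ correlation matrix of a column. The data processing inequality [8], applied to the noiseless field on the full grid, gives
$$0\le T(x)\le-\tfrac n2\log\det C_\perp.\tag{14}$$
The Vandermonde formula gives $\det C_\perp=\prod_{j=1}^{r-1}(1-e^{-j/\ell_2^2})^{r-j}$. Together with (13), this proves (a).

**(b)** Let $\delta=\|C_\perp-I\|$, which tends to $0$ with $\ell_2$, and assume $\delta\le\frac12$. The implied constants below depend only on $\ell_1$, $\eta$ and $r$.

Cut a plan $x$ between two columns into $x'$ and $x''$. Then $T(x)-T(x')-T(x'')$ is the difference between the values of (12) for $C_\perp$ and for $I$. Between these two cases, $A+tB$ changes by $O(\delta)$ in operator norm. The matrix $B$ has Frobenius norm $O(1)$ and changes by $O(\delta)$ in that norm. Hence, uniformly in the lengths of the two parts,
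$$|T(x)-T(x')-T(x'')|=O(\delta).\tag{15}$$

For a cyclic plan $y$, let $T_y(n)$ be the value of $T$ on its first $n$ columns. By (15), $T_y$ is additive up to $O(\delta)$ on multiples of $\Delta$. By (14), it is $O(\delta)$ for $n\le\Delta$. Fekete's lemma and (15) therefore give a rate $\gamma_y$ with
$$|T_y(n)-\gamma_yn|=O(\delta)\qquad\text{for all }n.$$
Among the finitely many cyclic plans, choose $y$ with the least rate $\gamma$.

Now take any plan $x$. Cut it just before the later visit of each pair counted by $b(x)$. This gives at most $b(x)+1$ pieces. Within a piece, no row recurs in fewer than $\Delta$ columns. Since $k\Delta=r$, each piece is an initial part of a cyclic plan. By (15),
$$T(x)\ge\gamma n-O(\delta)(b(x)+1).$$
Combining this with (13) gives
$$\mathcal I(x)-\mathcal I(y)\le rE-c\Delta^{-2}b(x)+O(\delta)(b(x)+2).$$
The constant $c$ does not depend on $\ell_2$. For small enough $\delta$, the right side is at most $rE+1$. ∎

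### B.2 Proof of Corollary 4

The correlation matrix is $K_X\otimes K_Y$. Let $\mu_1,\dots,\mu_{N_2}\le N_2$ be the eigenvalues of $K_Y$. Then
$$\mathcal I(X\times Y)=\sum_l\tfrac12\log\det(I+\mu_lK_X/\eta).$$
Let $\theta_1,\theta_2$ be the functions $\theta$ of the two factors. Applying (3) with noise $\eta/\mu_l$ to each nonzero term gives
$$\mathcal I(X\times Y)\le\frac{N_1}2\int_0^1\log\det\big(I+\theta_1(\xi)K_Y/\eta\big)d\xi+O\big(N_2\log^2(N_1+N_2)\big).$$
Applying (3) to the integrand gives
$$\mathcal I(X\times Y)\le\frac{N_1N_2}2\int_0^1\!\!\int_0^1\log\Big(1+\frac{\theta_1(\xi)\theta_2(\xi')}\eta\Big)d\xi\,d\xi'+O\big((N_1+N_2)\log^2(N_1+N_2)\big).$$
For the regular grid, the same two steps with (2) in place of (3) show that the information gain is at least the main term. ∎
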